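# Algebraic Multigrid with Filtering: A One-Identity Proof of the Condition Number Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algebraic multigrid with filtering (AMGF), introduced by Petrides et al. for contact mechanics, places an exact subspace solve between two applications of a base solver. Let the system matrix $A$ and the base solver $B$ be symmetric positive definite. Suppose that $A\le\omega B^{-1}$ with $0<\omega<2$, and that $B^{-1}\le\beta A$ as quadratic forms on the $A$-orthogonal complement of the subspace. Petrides et al. proved that the preconditioned matrix then has condition number at most $2(\beta+2+\omega)/(2-\omega)$. We derive this estimate from a single algebraic identity whose two terms are nonnegative by the two hypotheses. The proof needs no stable decomposition, no two-grid theorem and no Cauchy–Schwarz inequality. It gives the smaller bound $1/(1-\rho^2)$, where $\rho=\max\{\omega/2,\,1-1/\beta\}$. When $\omega\beta\ge1$, which is automatic for a proper subspace, the same identity also yields the best possible bound in terms of $\omega$ and $\beta$.

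## 1. Introduction

Interior-point (IP) methods for contact between elastic bodies produce linear systems whose conditioning worsens as the optimizer converges. Algebraic multigrid (AMG) handles the elastic part of these systems well, but it loses its effectiveness on the unknowns at the contact interface. The AMGF preconditioner of Petrides et al. [11] therefore solves for those unknowns exactly between two AMG cycles. Their main theoretical result [11, Lemma 5.6] bounds the resulting condition number, provided that AMG converges on the whole space and is a good preconditioner on the energy-orthogonal complement of the contact subspace. In this paper we give a simpler proof of that result.

The proof in [11] belongs to subspace correction theory. It combines three auxiliary lemmas with a block factorization of the preconditioner and a Schwarz lemma from [13]. Since AMGF is a two-grid method in algebraic form, two shorter routes are also available. One invokes the two-grid identity of Falgout, Vassilevski and Zikatanov [2], which moves the work into the proof of that identity; see [10, 14] for later treatments and [4] for a recent application. The other is the smoothing and approximation argument of McCormick [6] and Ruge and Stüben [12], reviewed in [5, 7]. The latter is the simplest earlier route we know and the closest to ours. It estimates the effect of each hypothesis separately and multiplies the two constants.

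Our proof treats both hypotheses at once. We apply the convergence hypothesis to a *shifted* correction $BAv-\tau v$, rather than to the correction $BAv$. Expanding one square then expresses $\lambda(\rho^2-\lambda)$, for any eigenvalue $\lambda$ of the error propagation matrix, as a sum of two terms that are nonnegative by hypothesis. This locates both ends of the spectrum in one step.

The devices involved have precedents. Shifting a gradient by a multiple of the identity is standard in strongly convex optimization [8, §2.1], and proving a rate by an exact weighted sum of the hypotheses is characteristic of performance estimation [1]. Reducing a symmetric cycle to one smoothing step on the complement is classical in multigrid, as is the direct study of two-grid eigenvalues [9]. For $\omega=1$ and large $\beta$, we also recall the factor $(1-1/\beta)^2$ from Hackbusch's symmetric two-grid theory [3], and we claim no novelty for that value. Our contribution is the identity (3.4) and the proof it gives for all $0<\omega<2$.

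Section 2 fixes the notation. Section 3 defines the preconditioner, proves the estimate and then examines its sharpness. Section 4 compares the proof with the earlier ones, and Section 5 concludes.

## 2. Problem formulation

In the contact application, each IP step requires a solve with
$$
A=K+J^\top DJ,
$$
where $K$ is the stiffness matrix, $J$ is the Jacobian of the gap constraints and $D$ is a positive diagonal barrier matrix. The filtered subspace is spanned by the coordinate vectors of the contact unknowns. None of this structure is needed below, so we work in the general setting of [11, Remark 5.10].

**Definition 2.1 (discrete operators).** Let $\mathbb U=\mathbb R^n$. Throughout the paper:

- $A\in\mathbb R^{n\times n}$ is the symmetric positive definite (SPD) system matrix;
- $B\in\mathbb R^{n\times n}$ is an SPD base solver, such as a symmetric AMG cycle;
- $P\in\mathbb R^{n\times n_c}$ has full column rank, and $A_w:=P^\top AP$.

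We write $(\cdot,\cdot)$ for the Euclidean inner product. For an SPD matrix $X$ we put $(x,y)_X:=(Xx,y)$ and $\|x\|_X^2:=(x,x)_X$.

**Definition 2.2 ($A$-orthogonal complement).** The complement of the filtered subspace $\operatorname{range}(P)$ is
$$
\mathbb V:=\{v\in\mathbb U: P^\top Av=0\}.
$$

The base solver and the subspace solve act on errors through
$$
S:=I-BA,\qquad Q:=I-PA_w^{-1}P^\top A .
$$
Both are self-adjoint in the $A$-inner product, because $AS$ and $AQ$ are symmetric. Since $P^\top AQ=0$, the matrix $Q$ maps $\mathbb U$ into $\mathbb V$. It also fixes every vector of $\mathbb V$, so $Q^2=Q$.

## 3. AMG with filtering preconditioner

### 3.1. Condition number estimate

The hypotheses are Assumptions 5.3 and 5.4 of [11]. We omit the lower inequality in the second one, since it is not needed.

**Assumption 3.1 (convergent solver).** For some $\omega\in(0,2)$,
$$
(Au,u)\le\omega\,(B^{-1}u,u)\qquad\text{for all }u\in\mathbb U .
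$$

**Assumption 3.2 (spectral bound on the complement).** For some $\beta>0$,
$$
(B^{-1}v,v)\le\beta\,(Av,v)\qquad\text{for all }v\in\mathbb V .
$$

**Definition 3.3 (AMGF [11, Definition 5.5]).** The preconditioner $M$ is determined by
$$
I-MA=SQS .
$$

As usual, $\kappa(MA)$ is the ratio of the largest to the smallest eigenvalue of $MA$.

**Theorem 3.4 (condition number estimate).** *Let Assumptions 3.1 and 3.2 hold, and set*
$$
\rho:=\max\{\omega/2,\;1-1/\beta\}\in(0,1).
$$
*Then $M$ is symmetric and spectrally equivalent to $A^{-1}$, with*
$$
(1-\rho^2)(A^{-1}r,r)\le(Mr,r)\le(A^{-1}r,r)\qquad\text{for all }r\in\mathbb U, \tag{3.1}
$$
*and*
$$
\kappa(MA)\le\frac1{1-\rho^2}\le\max\Big\{\beta,\frac{2}{2-\omega}\Big\}\le\frac{2(\beta+2+\omega)}{2-\omega}. \tag{3.2}
$$

The last expression in (3.2) is the bound of [11, Lemma 5.6].

*Proof.* Put $\tau:=1-\rho$, so that $\omega\le2\rho$ and $\tau\beta\le1$. The matrix $SQS$ is $A$-self-adjoint, so its eigenvalues are real. Let $SQSu=\lambda u$ with $\|u\|_A=1$, and set
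$$
v:=QSu\in\mathbb V,\qquad z:=BAv-\tau v .
$$
Then $\|v\|_A^2=(SQSu,u)_A=\lambda$ and $\rho v-z=Sv=\lambda u$. Hence
$$
\lambda(\rho^2-\lambda)=\|\rho v\|_A^2-\|\rho v-z\|_A^2=2\rho\,(Av,z)-(Az,z). \tag{3.3}
$$
Using $Av=B^{-1}z+\tau B^{-1}v$ twice, we find
$$
(Av,z)=(B^{-1}z,z)+\tau(B^{-1}z,v)=(B^{-1}z,z)+\tau\big[(Av,v)-\tau(B^{-1}v,v)\big].
$$
Thus (3.3) becomes
$$
\boxed{\;\lambda(\rho^2-\lambda)=\big[\,2\rho\,(B^{-1}z,z)-(Az,z)\,\big]+2\rho\tau\,\big[\,(Av,v)-\tau(B^{-1}v,v)\,\big].\;} \tag{3.4}
$$
The first bracket is nonnegative by Assumption 3.1, and the second by Assumption 3.2. Therefore $0\le\lambda\le\rho^2$.

So $MA=I-SQS$ is $A$-self-adjoint with spectrum in $[1-\rho^2,1]$. This says that $M$ is symmetric and satisfies (3.1), and it gives the first inequality in (3.2). The second holds because the maximum equals $1/(1-\rho)$. The third holds because $2/(2-\omega)>1$ and $\beta+2+\omega>\max\{1,\beta\}$. ∎

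### 3.2. Sharpness

The proof of the main result is complete. We now show that (3.4) also determines the optimal constant. If $\mathbb V\ne\{0\}$, the two assumptions together force $\omega\beta\ge1$. If $\mathbb V=\{0\}$, then $M=A^{-1}$ and there is nothing to estimate.

**Proposition 3.5 (optimal constant).** *Let $0<\omega<2$ and $\omega\beta\ge1$. With $\rho$ and $\tau=1-\rho$ as above, set*
$$
\sigma:=\rho^2-2\rho\tau(1-\tau\beta).
$$
*Under Assumptions 3.1 and 3.2 we have $\kappa(MA)\le1/(1-\sigma)$. For every such pair $(\omega,\beta)$, equality holds in an example with $n=2$ and $n_c=1$. In particular, the first inequality in (3.2) is best possible when $\beta\ge\max\{1/\omega,\,2/(2-\omega)\}$.*

*Proof.* We have $\sigma\le\rho^2<1$, and $\sigma=(\rho-\tau)^2+\tau^2(2\rho\beta-1)\ge0$.

*Upper bound.* The second bracket in (3.4) is at least $(1-\tau\beta)\|v\|_A^2=(1-\tau\beta)\lambda$. Hence $\lambda(\sigma-\lambda)\ge0$, and so $0\le\lambda\le\sigma$.

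*Equality.* Note that $1/\omega\le\beta\le1/\tau$. Take $A=I$ and $B=\operatorname{diag}(\tau,\omega)$, which satisfy Assumption 3.1. Choose a unit vector $y\in\mathbb R^2$ with
$$
y_1^2/\tau+y_2^2/\omega=\beta,
$$
taking $y=(1,0)^\top$ if $\tau\beta=1$. Let $P$ be a unit column orthogonal to $y$. Then $\mathbb V=\operatorname{span}\{y\}$, Assumption 3.2 holds, and $SQS=(Sy)(Sy)^\top$ has eigenvalues $0$ and $(Sy,Sy)$.

If $\tau\beta=1$, then $(Sy,Sy)=\rho^2=\sigma$. Otherwise $\omega=2\rho$, and the equation
$$
(1-t)^2=\rho^2-2\rho\tau(1-\tau/t)
$$
holds at both $t=\tau$ and $t=\omega$. Averaging these two equations with weights $y_1^2$ and $y_2^2$ again gives $(Sy,Sy)=\sigma$. In both cases $\kappa(MA)=1/(1-\sigma)$.

Finally, $\beta\ge2/(2-\omega)$ implies $\tau\beta=1$, and hence $\sigma=\rho^2$. ∎

**Remark 3.6.** The AMG solver used in [11] has $\omega=1$, for which the bound obtained there is $2(\beta+3)$. For $\omega=1$, Proposition 3.5 gives
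$$
\kappa(MA)\le
\begin{cases}
4/(5-\beta), & 1\le\beta\le2,\\[2pt]
\beta^2/(2\beta-1), & \beta\ge2 .
\end{cases}
$$
Both expressions are at most $(\beta+1)/2$, so the bound improves by more than a factor of four. Here $\beta$ is the constant of Assumption 3.2. In [11] it is also interpreted as the condition number of the AMG-preconditioned problem without contact. We neither use nor prove that interpretation.

## 4. Comparison with earlier proofs

We describe the three earlier routes so that their ingredients can be compared with those of Section 3.1. In this section $0<n_c<n$. Nothing stated here is used above.

**Subspace correction.** In [11], one end of the spectrum is handled by a semidefiniteness lemma. For the other, $M$ is written through a $2\times2$ block factorization, and the Schwarz lemma expresses $(M^{-1}u,u)$ as an infimum over splittings of $u$. That infimum is bounded using an estimate of $(2B^{-1}-A)^{-1}$, Young's inequality and a stability lemma for the splitting. None of these steps occurs in our proof.

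**The two-grid identity.** With $X=(2B-BAB)^{-1}$, the identity of [2], in the form stated in [4, Theorem 2.3], gives
$$
\kappa(MA)=\max_{0\ne v\in\mathbb V}\ \min_{w\in\mathbb R^{n_c}}\frac{\|v-Pw\|_X^2}{\|v\|_A^2}.
$$
Taking $w=0$ and using $X\le B^{-1}/(2-\omega)$ yields $\kappa(MA)\le\beta/(2-\omega)$. This deduction is brief, but a self-contained version must first prove the identity.

**Smoothing and approximation.** In the present notation, the argument of [6, 12] has three parts.

1. Assumption 3.1 gives the smoothing property $\|Sv\|_A^2\le\|v\|_A^2-(2-\omega)\|Av\|_B^2$.
2. The Cauchy–Schwarz inequality $(Av,v)\le\|Av\|_B\|v\|_{B^{-1}}$ converts Assumption 3.2 into the approximation property $\|v\|_A^2\le\beta\|Av\|_B^2$ on $\mathbb V$.
3. Eliminating $\|Av\|_B$ bounds $\|SQ\|_A$. The equality $\|SQS\|_A=\|SQ\|_A^2$ and the semidefiniteness of $SQS$ then give $\kappa(MA)\le\beta/(2-\omega)$.

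This argument is already short, and our saving over it lies more in ingredients than in lines. The proof of Theorem 3.4 still expands one square, as part 1 does. The duality argument of part 2 disappears, together with the residual norm that links the two properties. Operator norms and a separate semidefiniteness argument are not needed either. Each assumption is applied as stated to one vector, and no other inequality between vector norms or inner products is used.

Removing the intermediate estimates also removes the product of $\beta$ and $1/(2-\omega)$ from the result. For $\beta=100$ and $\omega=1.98$, for example, the bound of [11] is $10398$ and the two classical routes give $5000$. Theorem 3.4 gives $10000/199\approx50.25$, which is attained.

## 5. Conclusions

For an SPD system, an SPD base solver and an exact subspace solve, the AMGF condition number estimate follows from the identity (3.4), whose two terms correspond to Assumptions 3.1 and 3.2. The argument covers every full-rank $P$ and every $\omega\in(0,2)$. For a proper filtered subspace, it also gives the best constant that these assumptions allow. A better bound for contact problems must therefore use information about the solver or the subspace beyond $\omega$ and $\beta$.
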